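# Universal Decisiveness of Stochastic Systems and Hidden Strong Resets in Hybrid Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouyer, Brihaye, Randour, Rivière and Vandenhove [4] proved that a stochastic hybrid system (SHS) with a strong reset on each cycle is decisive with respect to every measurable set. We call this property *universal decisiveness* and ask for the converse: must a universally decisive system forget its past?

First, we characterize universal decisiveness for all stochastic transition systems on standard Borel spaces. Second, we consider SHSs whose delays and resets range over finite sets or have densities. Suppose that such an SHS is definable in an o-minimal expansion of the real field, or has analytic flows and is otherwise semialgebraic. Then it is universally decisive if and only if almost every run enters either a class of states with a *hidden strong reset* or a countable transient class of a specific shape, which we call a *corridor*. Third, we show that this equivalence fails for $C^\infty$ flows. The counterexample comes from a Markov chain whose runs return infinitely often to every Borel set that they enter at a positive time, and yet decrease forever in a Borel partial order.

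## 1 Introduction

**Decisiveness and resets.** A stochastic system is *decisive* with respect to a target $B$ if almost every run reaches $B$ or a state from which $B$ is unreachable [1, 2]. This is the property that makes path exploration converge to the probability of reaching $B$. Some sufficient conditions do not mention the target at all. One is the existence of a finite attractor [1]. Another is the *cycle-reset* condition for hybrid systems [4, Proposition 3.9]: each cycle carries a *strong reset*, an edge that redraws all the variables independently of their values. In both cases, the system keeps restarting from one of finitely many distributions.

**Goals.** We want to know whether restarting is the only reason for a system to be decisive with respect to all targets. Two adjustments are needed to make this a sensible question. A reset may be invisible in the syntax: the update $x:=x/2+U$, with $U$ uniform in $[0,1]$, erases $x$ with positive probability. Also, the deterministic counter $x:=x+1$ is decisive with respect to everything and never restarts. The first phenomenon leads to *Harris classes*, which are the absorbing sets with a hidden strong reset, and the second to *corridors*. Is there a third mechanism?

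**Methods and contributions.** The answer depends on the regularity of the dynamics.

In Section 2, we study general stochastic transition systems (STSs) on standard Borel spaces. We prove that **outside corridors, universal decisiveness is a pigeonhole principle** (Theorem 2.7): however the states are coloured with countably many colours, almost every run sees some colour infinitely often. It follows that, in the absence of corridors, universal decisiveness is inherited by products with finite automata. We then construct **a universally decisive STS in which, from some states, no Harris class and no corridor is ever entered** (Theorem 2.10). It is an infinite tower of counters, each of which conceals how far the deeper ones have advanced.

In Section 3, we turn to SHSs whose delays and resets range over finite sets or have densities. We prove that **for o-minimal SHSs over the real field, and for semialgebraic SHSs with analytic flows, there is no third mechanism** (Theorem 3.4). The reason is that the information retained by such a system is measured by a dimension, which is a bounded integer and must stabilize. Finally, we implement the tower of counters by an SHS with linear guards and resets, restricted to an absorbing set of states. This shows that **"analytic" cannot be weakened to "$C^\infty$"** (Theorem 3.5).

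**Related work.** The works [1, 2, 4] give sufficient conditions for decisiveness. For a countable chain with a fixed target and initial state, Finkel, Haddad and Ye [9] show that decisiveness amounts to the recurrence of an auxiliary chain. Faure, Finkel and Ye [8] study its speed of convergence. We know of no earlier characterization of decisiveness with respect to all sets, even for countable chains.

Splitting a state space into Harris classes and a transient part is the subject of Doeblin's theory. Its decomposition theorems assume that there is no uncountable family of disjoint absorbing sets, or an equivalent condition [5, 18]. One frozen real variable already violates this, and we make no such assumption. Our pigeonhole property is a pathwise relative of Hopf's conservativity. The end of the proof of Theorem 3.4 adapts the classical passage from a conservative operator with an absolutely continuous part to a Harris operator [10]. Lemma 2.5 uses harmonic functions as Blackwell does [3]. Algebraic dimension was applied to polynomial autoregressions by Mokkadem [14].

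The idea of concealing elapsed time by a tower of uniform delays appears, with finite height and small error, in work on timing games [11]. Our tower is infinite and yields exact recurrence. Qu and Glynn [16] recently separated Harris recurrence from wide-sense regeneration in continuous time. The gap exhibited here comes earlier, between recurrence of all Borel sets and Harris recurrence.

**Notations.** State spaces are standard Borel, and "measurable" means Borel. We write $\mu\ll\nu$ for absolute continuity. We use the following theorem of Doob [17, Chapter 1]: for Borel families $(\mu_s),(\nu_s)$ of probability measures, the density of the $\nu_s$-absolutely continuous part of $\mu_s$ can be chosen jointly Borel in $s$ and the argument.

## 2 Universal Decisiveness of Stochastic Transition Systems

### 2.1 Decisiveness, Harris Classes and Corridors

An STS $\mathcal T$ is a state space $S$ with a Markov kernel $\kappa$. We write $X_0X_1\dots$ for its run and $\mathbb P_s$ for the law of the run from $s$. The events $\mathbf F B$ and $\mathbf{GF}B$ say that $B$ is visited at some time $n\ge0$, and infinitely often. The *avoid-set* of $B$ is $\widetilde B=\{s\mid \mathbb P_s(\mathbf FB)=0\}$. We set
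$$G_s=\sum_{n\ge0}2^{-n-1}\kappa^n(s,\cdot),$$
so that $s\in\widetilde B$ if and only if $G_s(B)=0$. A non-empty Borel set $H$ is *absorbing* if $\kappa(s,H)=1$ for all $s\in H$. Non-empty avoid-sets are absorbing.

**Definition 2.1 (Universal decisiveness).** $\mathcal T$ is *decisive w.r.t.* $B$ if $\mathbb P_s(\mathbf FB\vee\mathbf F\widetilde B)=1$ for all $s$. It is *universally decisive* if this holds for every Borel set $B$.

Universal decisiveness passes to absorbing subsets. We use two standard facts.

- **(D1)** If $\inf_{s\in A}\mathbb P_s(\mathbf FB)>0$, then almost every run that visits $A$ infinitely often visits $B$ infinitely often. This follows from Lévy's zero-one law; see [4, Lemma 2.7].
- **(D2)** If $\mathcal T$ is decisive w.r.t. $B$, then almost every run satisfies $\mathbf{GF}B\vee\mathbf F\widetilde B$. This follows from the Markov property.

**Definition 2.2 (Harris class, corridor).** An absorbing set $H$ is a *Harris class* if there is a probability measure $\varphi$ on $H$ such that $\varphi(B)>0$ implies $\mathbb P_s(\mathbf FB)=1$ for all $s\in H$.

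A countably infinite absorbing set $H$ is a *corridor* if there is $p>0$ such that, for every $s\in H$:

- **(C1)** $\mathbb P_s(\mathbf F\{w\})\ge p$ for all but finitely many $w\in H$;
- **(C2)** $\mathbb P_s(\mathbf F\widetilde{\{w\}})=1$ for all $w\in H$.

An absorbing set $H$ is a Harris class if and only if it has a **hidden strong reset**. By this we mean a set $C\subseteq H$ that is almost surely reached from every state of $H$, together with $m\ge1$, $\varepsilon>0$ and a distribution $\nu$ such that
$$\kappa^m(s,\cdot)\ge\varepsilon\nu\qquad\text{for all }s\in C.$$
Thus, $m$ steps after a visit to $C$, the state has with probability $\varepsilon$ been redrawn from $\nu$. One implication is (D1), with $\varphi=\nu$. The other is the small set theorem [13, Theorem 5.2.1], which provides $C,m,\varepsilon,\nu$ with $\varphi(C)>0$.

**Example 2.3.** Let $S=\mathbb N\times\{0,1,2\}$. From $(n,a)$, move to $(n+1,a)$ with probability $2^{-n-2}$, and otherwise to one of the other two states of level $n+1$, chosen uniformly. Every state at least two levels ahead is visited with probability at least $3/16$, so $S$ is a corridor.

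**Discrete states.** A state $s$ is *discrete* if $G_s$ is purely atomic. The set $R(s)$ of atoms of $G_s$ is then the least absorbing set containing $s$. Discrete states form a Borel set.

The union $\mathrm{Cor}$ of all corridors is also Borel. Indeed, an absorbing subset of a corridor is a corridor, so $s\in\mathrm{Cor}$ if and only if $s$ is discrete and $R(s)$ is a corridor. By the Lusin–Novikov theorem [12, Theorem 18.10], $R(s)$ is enumerated by Borel functions of $s$, so (C1) and (C2) are Borel conditions on $s$.

### 2.2 A Characterization of Universal Decisiveness

**Definition 2.4 (Pigeonhole property).** A *colouring* is a Borel map $c\colon S\to\mathbb N$. A run *escapes* if it sees each colour finitely often. $\mathcal T$ has the *pigeonhole property* if, for every colouring and every initial state, escaping has probability $0$.

A Harris class has this property, since some colour has positive $\varphi$-measure. A corridor does not: give each state its own colour and use (C2). We show that corridors are the only way in which a universally decisive system can escape. We begin with countable systems, where a state $w$ is *recurrent* if $\mathbb P_w(\mathbf{GF}\{w\})=1$.

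**Lemma 2.5.** *If $\mathcal T$ is universally decisive, then from every discrete state, almost every run reaches a recurrent state or a corridor.*

*Proof.* It suffices to show that every countable absorbing set $Q$ without recurrent states contains a corridor. Indeed, let $s$ be discrete, and let $U$ consist of the states of $R(s)$ that are recurrent or in $\mathrm{Cor}$. Then $R(s)\cap\widetilde U$ must be empty, and decisiveness gives $\mathbb P_s(\mathbf FU)=1$.

Each state of such a set $Q$ is almost surely visited finitely often. By (D2), condition (C2) holds throughout $Q$. It remains to obtain (C1).

*Step 1. For every $x\in Q$ there is $y\in R(x)$ with $\inf_{w\in R(y)}\mathbb P_x(\mathbf F\{w\})>0$.* Otherwise, enumerate $R(x)$ as $y_1,y_2,\dots$ and choose $w_i\in R(y_i)$ with $\mathbb P_x(\mathbf F\{w_i\})<2^{-i-1}$. The set $B=\{w_1,w_2,\dots\}$ is reachable from every state of $R(x)$, while $\mathbb P_x(\mathbf FB)\le1/2$. This contradicts decisiveness.

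*Step 2. Some absorbing $H\subseteq Q$ contains no two disjoint absorbing sets.* Take $x,y$ as in Step 1, with infimum $p_0$. Each absorbing subset of $R(y)$ is entered from $x$ with probability at least $p_0$. So a family of disjoint ones has at most $1/p_0$ members. Let $H$ belong to a family of maximal size.

*Step 3. Every bounded harmonic function $f$ on $H$ is constant.* Suppose $f(s)<a<f(s')$. From $s$, the martingale $f(X_n)$ converges to a limit below $a$ with positive probability. By (D2), the avoid-set of $\{f\ge a\}$ meets $H$. Likewise, the avoid-set of $\{f\le a\}$ meets $H$. This gives two disjoint absorbing subsets of $H$, a contradiction.

*Step 4.* Apply Step 1 to some $x'\in H$. We get $y'\in H$ and $p>0$ with $\mathbb P_{x'}(\mathbf F\{w\})\ge2p$ for all $w\in R(y')$. Suppose that (C1) fails for $R(y')$ and $p$ at a state $s$. Then there are distinct $w_k\in R(y')$ with $\mathbb P_s(\mathbf F\{w_k\})<p$. Along a subsequence, the functions $t\mapsto\mathbb P_t(\mathbf F\{w_k\})$ converge pointwise on $H$ to some $f$. The $k$-th function is harmonic except at $w_k$, so $f$ is harmonic by dominated convergence. But $f(s)\le p<f(x')$, which contradicts Step 3.

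Finally, $R(y')$ is infinite because it has no recurrent state. So it is a corridor. ∎

For general systems, we turn an escaping behaviour into a target that is very thin but remains reachable.

**Lemma 2.6.** *If $\mathcal T$ is universally decisive, then for every colouring and every initial state, almost every escaping run reaches a discrete state.*

*Proof.* Call step $n$ of a run *diffuse* if $\kappa(X_n,\{X_{n+1}\})=0$. A run from $y$ with no diffuse step stays in the countable set $Q_y$ of states reachable from $y$ through atoms. By decisiveness w.r.t. $S\setminus Q_y$, it almost surely reaches the avoid-set of $S\setminus Q_y$, whose states are discrete. By the Markov property, almost every run with finitely many diffuse steps therefore reaches a discrete state.

Let $E$ be the event that the run escapes and has infinitely many diffuse steps. Suppose $\mathbb P_x(E)>0$, and choose $\varepsilon_j>0$ with $2\sum_j\varepsilon_j<\mathbb P_x(E)$. Let $S_j$ be the set of states of colour $j$. Choose $N_j$ such that
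$$\mathbb P_x(E\text{ and }X_n\in S_j\text{ for some }n>N_j)\le\varepsilon_j.\tag{1}$$
Let $Y_j$ be the Borel set of states $z$ such that the atomless part of $\kappa(z,\cdot)$ charges $S_j$. We claim that some Borel set $B_j\subseteq S_j$ satisfies
$$\mathbb P_x(\exists n\le N_j: X_n\in B_j)+\mathbb P_x(\exists n<N_j: X_n\in Y_j\text{ and }\kappa(X_n,B_j)=0)\le\varepsilon_j.\tag{2}$$

Take a refining sequence of finite Borel partitions of $S_j$ that separates points. Form $B_j$ at random by keeping each cell of the $k$-th partition independently with probability $\varepsilon_j/(2N_j+2)$. The first term of (2) has expectation at most $\varepsilon_j/2$. For $z\in Y_j$, the number of cells charged by $\kappa(z,\cdot)$ tends to infinity with $k$. So the probability of keeping none of them tends to $0$. By dominated convergence, the expectation of the second term tends to $0$. This proves the claim.

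Let $B=\bigcup_jB_j$. With positive probability, a run belongs to $E$ and to none of the events in (1) and (2). Such a run never visits $B$. If its step $n$ is diffuse and $X_{n+1}$ has colour $j$, then $n<N_j$, and almost surely $X_n\in Y_j$. Hence $\kappa(X_n,B)>0$ and $X_n\notin\widetilde B$. This happens infinitely often, and $\widetilde B$ is almost surely never left, so the run never visits $\widetilde B$ either. This contradicts decisiveness. ∎

**Theorem 2.7 (Characterization).** *An STS on a standard Borel space is universally decisive if and only if, for every colouring and every initial state, almost every escaping run enters a corridor. In particular, an STS without corridors is universally decisive if and only if it has the pigeonhole property.*

*Proof.* Necessity follows from Lemmas 2.5 and 2.6, since a run that reaches a recurrent state almost surely does not escape.

For sufficiency, fix $B$. Give colour $0$ to $\widetilde B$, and colour $\lfloor1/\mathbb P_s(\mathbf FB)\rfloor$ to every other state $s$. A run that sees colour $0$ visits $\widetilde B$. A run that sees another colour infinitely often almost surely visits $B$, by (D1). Almost every remaining run enters a corridor, so it is enough to treat initial states in a corridor $H$.

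If $B\cap H$ is infinite, (C1) gives $\mathbb P_s(\mathbf FB)\ge p$ on $H$, and $B$ is almost surely reached by (D1). If $B\cap H$ is finite, (C2) shows that the run almost surely enters $H\cap\bigcap_{w\in B\cap H}\widetilde{\{w\}}$, which is contained in $\widetilde B$. ∎

For instance, consider $x:=(x+b)/2$ with a fair bit $b$. From an irrational value, the reachable states form a binary tree with no corridor. Colouring them by depth shows that this system is not universally decisive.

Verifying $\omega$-regular properties involves the decisiveness of a product with an automaton [2]. The characterization settles when this comes for free.

**Corollary 2.8.** *If $\mathcal T$ is universally decisive and has no corridor, then its product with any finite deterministic automaton that reads the run through a Borel transition function is universally decisive.*

*Proof.* Given a colouring $c(s,q)$ of the product, colour $s$ by $\max_qc(s,q)$. Almost surely some value of this maximum recurs. Then $c$ is bounded along a subsequence of the run, so some value of $c$ recurs. ∎

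The hypothesis on corridors is needed. In Example 2.3, an automaton can detect two consecutive states with the same second coordinate. This event always remains possible, but has probability at most $1/2$.

### 2.3 Universal Decisiveness without Resets

One might expect the pigeonhole property to force the existence of Harris classes. We show that it does not.

**The tower of counters.** A state is a sequence of counters $s\in K=\prod_{i\ge1}\{0,\dots,k_i\}$. Each pair $r=(i,\sigma)$ with $0\le\sigma\le k_i$ has two parameters: an integer $L_r\ge1$ and a probability $p_r>0$. One step has two phases.

1. *Ticks.* Level $1$ receives one tick. Each level $i$ processes its ticks in succession. A tick that finds $s_i=\sigma$ sets $s_i:=\max(\sigma-1,0)$ and sends $U$ ticks to level $i+1$. Here $U$ is drawn afresh, uniformly in $\{1,\dots,L_{(i,\sigma)}\}$.
2. *Overwrites.* Independently for each $i$, counter $s_i$ is overwritten by $\sigma$ with probability $p_{(i,\sigma)}$. With the remaining probability it is left alone.

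In one step, level $i$ receives between $1$ and $Z_i$ ticks, where $Z_1=1$ and $Z_{i+1}=Z_i\max_\sigma L_{(i,\sigma)}$. We take $k_i=iZ_i$.

Order the pairs lexicographically and number them $1,2,\dots$. We choose their parameters in this order, starting from $p_0=1/2$. For $r=(i,0)$, let $L_r=1$ and $p_r=p_{r-1}/2$. For $r=(i,\sigma)$ with $\sigma\ge1$, let
$$F_r=\prod_{j<i}\{0,\dots,k_j\}\times\{0,\dots,\sigma-1\},\qquad \pi_r=\min_{a\in F_r}\prod_{j\le i}p_{(j,a_j)},\qquad T_r=\lceil i/\pi_r\rceil,$$
$$L_r=i\,T_r\,Z_i\max_{r'<r}L_{r'},\qquad p_r=\min\Big(\frac{p_{r-1}}2,\frac1{2iT_r}\Big).$$
Each quantity depends only on earlier choices. We have $\sum_{r\ge1}p_r\le1/2$ and, when $\sigma\ge1$,
$$T_r\sum_{r'\ge r}p_{r'}\le1/i.\tag{3}$$

Each level uses finitely many finite-valued random variables per step. So a step has the form $s\mapsto\Phi(s,\theta)$, where $\theta$ is drawn from a countable product $\Theta$ of finite probability spaces, and $\Phi\colon K\times\Theta\to K$ is continuous.

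The idea is as follows. The first tick at level $i$ advances the deeper levels by a huge random amount. The ticks that follow find a smaller counter, so their total effect is negligible for a very long time. During this time, overwrites restore levels $1,\dots,i$ many times. On each such occasion, the state looks as if only one step had been taken.

**Lemma 2.9.** *In the tower of counters, $\kappa(y,B)>0$ implies $\sum_{n\ge1}\kappa^n(y,B)=\infty$, for every state $y$ and every Borel set $B$.*

*Proof.* We choose an arbitrarily large level $i$ and a pair $r$, distinguishing two cases.

- (a) If infinitely many counters of $y$ are non-zero, take $i$ with $y_i\ge1$, and $r=(i,y_i)$.
- (b) Otherwise, take $i$ with $y_j=0$ for all $j\ge i$, and $r=(i,1)$.

Write $X_n=(a_n,z_n)$, where $a_n$ consists of levels $1,\dots,i$ and $z_n$ of the deeper levels. Let $\Delta$ be the kernel on the deeper levels that describes the effect of one tick sent to level $i+1$. Put
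$$\nu=\frac1{L_r}\sum_{u=1}^{L_r}\Delta^u(z_0,\cdot).$$

Let $\Gamma$ be the event that no overwrite of index $r'\ge r$ occurs in the first $T_r$ steps. By (3), $\mathbb P_y(\Gamma)\ge1-1/i$. Let $\mathbb P'$ be $\mathbb P_y$ conditioned on $\Gamma$. Under $\mathbb P'$, the random choices remain independent, and each overwrite of index $r'<r$ has probability at least $p_{r'}$.

Fix $1\le n\le T_r$. Under $\mathbb P'$, we have $a_n\in F_r$, and the deeper levels are affected only by ticks. We claim that *the conditional law of $z_n$ given $a_n$ is within $1/i$ of $\nu$ in total variation.*

In case (b), the deeper levels stay at zero and $\nu$ is the Dirac mass at zero, so the claim is clear. In case (a), the first tick at level $i$ sends a number $U$ of ticks that is uniform in $\{1,\dots,L_r\}$. All later ticks at level $i$ up to time $n$ find a counter smaller than $y_i$. The total number $V$ of ticks that they send therefore satisfies
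$$V\le T_rZ_i\max_{r'<r}L_{r'}=L_r/i.$$
The pair $(a_n,V)$ is independent of $U$, because $U$ only affects the deeper levels. Given $(a_n,V,U)$, the law of $z_n$ is $\Delta^{U+V}(z_0,\cdot)$. Shifting the law of $U$ by $V$ changes it by at most $V/L_r\le1/i$ in total variation. The claim follows.

Let $a^*\in F_r$ maximize $\nu(\{z\mid(a,z)\in B\})$, and let $\beta$ be the maximum. The claim for $n=1$ gives
$$\kappa(y,B)\le\mathbb P'(X_1\in B)+1/i\le\beta+2/i.$$
The overwrites of step $n$ produce $a^*$ with $\mathbb P'$-probability at least $\pi_r$. So, for $i$ large and $1\le n\le T_r$,
$$\kappa^n(y,B)\ge(1-1/i)\,\pi_r\,(\beta-1/i)\ge(1-1/i)\,\pi_r\,(\kappa(y,B)-3/i).$$
Since $T_r\pi_r\ge i$, the sum over $n\le T_r$ is at least $(i-1)(\kappa(y,B)-3/i)$. This tends to infinity with $i$. ∎

Write $s'\prec s$ if $s'_i<s_i$ for all but finitely many $i$. This is a Borel strict partial order. Let
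$$\Omega=\{s\in K\mid s_i/Z_i\to\infty\},$$
which contains $(k_i)_{i\ge1}$.

**Theorem 2.10 (Decisiveness without resets).** *The tower of counters has the following properties.*

1. *For every initial state and every Borel set $A$, almost every run that visits $A$ at a positive time visits $A$ infinitely often. In particular, the system is universally decisive and has no corridor.*
2. *The set $\Omega$ is absorbing, and from each of its states, $X_0\succ X_1\succ X_2\succ\cdots$ almost surely.*
3. *No Harris class meets $\Omega$.*

*Proof.* (1) For $\delta>0$, let $A_\delta$ be the set of states of $A$ from which the probability of never returning to $A$ is at least $\delta$. A run has at most one last visit to $A$, so $\delta\sum_n\kappa^n(y,A_\delta)\le1$. By Lemma 2.9, $\kappa(y,A_\delta)=0$ for all $y$ and $\delta$. Hence almost surely every visit to $A$ at a positive time is followed by another one. In particular, for every colouring, the colour of $X_1$ recurs. The pigeonhole property excludes corridors, and Theorem 2.7 applies.

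(2) By the Borel–Cantelli lemma, a step almost surely overwrites finitely many levels. From $s\in\Omega$, the new value of every sufficiently deep counter $i$ thus lies between $s_i-Z_i$ and $s_i-1$.

(3) Suppose that a Harris class $H$, with measure $\varphi$, meets $\Omega$. For $s\in H\cap\Omega$ we have $\varphi\ll G_s$. By (2), $\varphi$ is therefore concentrated on $H\cap\Omega\cap\{w\mid w\preceq s\}$. Hence $w\preceq s$ for $\varphi\otimes\varphi$-almost every $(s,w)$. By symmetry, $w=s$ almost everywhere, so $\varphi$ is a Dirac mass at a state of $\Omega$. That state is then recurrent, which contradicts (2). ∎

## 3 Application to Stochastic Hybrid Systems

### 3.1 Tame Systems

We use the SHSs of [4]. A state $s=(\ell,v)$ consists of one of finitely many locations and a valuation $v\in\mathbb R^n$. A step draws a delay in the set $I(s)$ of delays after which an edge is enabled, and lets $v$ follow the flow of $\ell$. It then draws an enabled edge, and draws the new valuation in the reset set of that edge.

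We allow an SHS to be restricted to an absorbing set of states, for instance to discard unreachable valuations. We assume on this set the following hypothesis, which is weaker than that of [4, Section 3.3].

**(H)** For each delay and each reset, either the set of possible values is finite, or the distribution has a density w.r.t. Lebesgue measure.

No condition is placed on the resets along cycles.

Let $\mathcal M$ be an o-minimal expansion of the real field in a countable language. Countably many real parameters may be named by constants. Enumerate all maps $f_i\colon\mathbb R^D\times\mathbb R^{d_i}\to\mathbb R^D$, with $d_i\ge0$, that are definable without parameters. For $z\in\mathbb R^D$, let
$$\lambda_z=\sum_{i\ge1}2^{-i}\,\mathrm{Law}\big(f_i(z,U_i)\big),$$
where $U_i$ is a standard Gaussian vector in $\mathbb R^{d_i}$.

**Definition 3.1 (Tame STS).** An STS on a Borel set $S\subseteq\mathbb R^D$ is *tame* if, for some such $\mathcal M$, we have $\kappa(z,\cdot)\ll\lambda_z$ for all $z\in S$.

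**Proposition 3.2.** *An SHS satisfying* (H) *induces a tame STS in each of the following cases:*

1. *its flows, guards, invariants and resets are definable in an o-minimal expansion of the real field;*
2. *its flows are restrictions of real-analytic maps on $\mathbb R^{n+1}$, and its guards, invariants and resets are semialgebraic.*

*Proof.* Code the locations by integers. In both cases, some $\mathcal M$ defines the guards, the invariants, the resets, and the restrictions of the flows to all bounded boxes with integer corners. In the second case, use a countable reduct of the o-minimal structure $\mathbb R_{\mathrm{an}}$ [7].

Let $\lambda_s(N)=0$. If the reset has a density, the next state almost surely avoids $N$, because $u\mapsto(\ell',u)$ is definable for each location $\ell'$. If the reset set is finite, its elements are definable from $s$ and the delay $\tau$. So the next state is $f_i(s,\tau)$ for some $i$. If $\tau$ has a density, this state almost surely avoids $N$. Otherwise $I(s)$ is finite, and $\tau$ is definable from $s$, since each $I(s)\cap[0,m]$ with $m\in\mathbb N$ is. The next state is then an atom of $\lambda_s$, so it is not in $N$. ∎

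**Dimension.** For real tuples $a,b$, let $\dim(a/b)$ be the least dimension of a $b$-definable set containing $a$. It is a Borel function of $(a,b)$. We use its standard properties [6, 15]:

- it does not increase when $b$ is extended;
- it is *additive*: $\dim(ab/c)=\dim(a/bc)+\dim(b/c)$;
- it is the least number of coordinates of $a$ from which $a$ is definable over $b$.

For states $y,z$, define
$$A(y,z)=\{w\mid\dim(w/y)=\dim(w/z)=\dim(w/yz)\}.$$

**Lemma 3.3.** *Let $\mathcal T$ be tame and $y,z\in S$. Then:*

1. *$G_z\ll\lambda_z$;*
2. *$\dim(w/yz)=\dim(w/z)$ for $\lambda_z$-almost every $w$;*
3. *the restriction of $\lambda_z$ to $A(y,z)$ is absolutely continuous w.r.t. $\lambda_y$.*

*Proof.* (1) Each map $(z,u,u')\mapsto f_j(f_i(z,u),u')$ is again in our list. By Fubini's theorem, $\lambda_z(N)=0$ implies $\lambda_w(N)=0$ for $\lambda_z$-almost every $w$. Induction on $n$ gives $\kappa^n(z,\cdot)\ll\lambda_z$.

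(2) Almost every $u\in\mathbb R^{d_i}$ has $\dim(u/yz)=d_i$, as there are countably many $yz$-definable sets. For such $u$, additivity gives $\dim(y/zu)=\dim(y/z)$. With $w=f_i(z,u)$, we get
$$\dim(y/z)\ge\dim(y/zw)\ge\dim(y/zu)=\dim(y/z).$$
By additivity again, $\dim(w/yz)=\dim(w/z)$.

(3) Let $\lambda_y(N)=0$ and $w\in N\cap A(y,z)$, with $d=\dim(w/y)$. There are a coordinate projection $\pi\colon\mathbb R^D\to\mathbb R^d$ and an index $j$ with $w=f_j(y,\pi w)$. We have $d\ge1$, since otherwise $w$ would be an atom of $\lambda_y$. The point $\pi w$ lies in the Lebesgue-null set $N_j=\{t\mid f_j(y,t)\in N\}$. Moreover $\dim(\pi w/yz)=\dim(w/yz)=d$, so $\dim(\pi w/z)=d$.

There are countably many choices of $\pi$ and $j$. It thus suffices to show that, for $g=\pi\circ f_i(z,\cdot)$, the set
$$\{u\mid g(u)\in N_j\text{ and }\dim(g(u)/z)=d\}$$
is null. It is empty if $d_i=0$. Otherwise, by $C^1$ cell decomposition [6], $\mathbb R^{d_i}$ is, up to a null set, a finite union of $z$-definable open sets on which $g$ is $C^1$ of constant rank. Where the rank is less than $d$, the image has dimension less than $d$, so $\dim(g(u)/z)<d$. Where the rank is $d$, the map $g$ is a submersion, so the preimage of $N_j$ is null. ∎

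### 3.2 Hidden Strong Resets in Tame Systems

We can now prove the converse of the cycle-reset result. By Proposition 3.2, it applies to o-minimal and to analytic SHSs satisfying (H).

**Theorem 3.4 (Hidden strong resets).** *A tame STS is universally decisive if and only if, from every state, almost every run enters a Harris class or a corridor.*

*Proof.* From a state of a Harris class, runs almost surely do not escape. So the condition is sufficient by Theorem 2.7. Assume now that $\mathcal T$ is tame and universally decisive.

*Step 1: a Borel set of Harris states.* Call $y$ *irreducible* if some probability measure $\varphi$ satisfies $\varphi\ll G_z$ for $G_y$-almost every $z$. Since $y$ is an atom of $G_y$, this forces $\varphi\ll G_y$. Let $h_y(z,\cdot)$ be a jointly Borel density of the $G_y$-absolutely continuous part of $G_z$. By Fubini's theorem, $y$ is irreducible if and only if
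$$G_y\big(\{w\mid h_y(z,w)>0\text{ for }G_y\text{-almost every }z\}\big)>0.$$
So the set $\mathrm{Irr}$ of irreducible states is Borel.

Let $y$ be irreducible, with witness $\varphi$. Let $H$ be the avoid-set of the Borel set $\{z\mid\varphi\not\ll G_z\}$. It is absorbing, contains $y$, and has $\varphi(H)=1$. If $\varphi(B)>0$, then $H\cap\widetilde B=\emptyset$, so by decisiveness $B$ is almost surely reached from every state of $H$. Thus every irreducible state lies in a Harris class.

Let $W$ be the avoid-set of $\mathrm{Irr}\cup\mathrm{Cor}$. By decisiveness, it suffices to show that $W$ is empty. Suppose it is not. Then $W$ is absorbing and has no corridor, so it has the pigeonhole property by Theorem 2.7. We shall find an irreducible state in $W$, which is a contradiction.

*Step 2: the retained information stabilizes.* Start a run in $W$. For $i\le j$, let
$$m(i,j)=\dim(X_j)-\dim(X_j/X_i)=\dim(X_i)-\dim(X_i/X_j).$$
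This is an integer between $0$ and $D$. By the Markov property and Lemma 3.3(1–2), almost surely, for all $h\le i\le j$,
$$\dim(X_j/X_hX_i)=\dim(X_j/X_i).\tag{4}$$
By additivity, (4) is equivalent to $\dim(X_h/X_iX_j)=\dim(X_h/X_i)$. The first form gives $m(h,j)\le m(i,j)$, and the second gives $m(h,j)\le m(h,i)$.

So $m(i,j)$ is non-increasing in $j$, and its limit $m(i,\infty)$ is non-decreasing in $i$ and bounded. Fix $h$ such that, with positive probability, $m(i,\infty)=m(h,\infty)$ for all $i\ge h$. On this event, for each $i\ge h$ and all large $j$, we have $\dim(X_j/X_h)=\dim(X_j/X_i)$. With (4), this means $X_j\in A(X_h,X_i)$.

By the Markov property, $X_j\in A(X_h,X_i)$ almost surely implies $G_{X_i}(A(X_h,X_i))>0$. Conditioning on $X_h$, we find $y\in W$ such that
$$\mathbb P_y\big(G_{X_n}(A(y,X_n))>0\text{ for all }n\big)>0.$$
Put $\lambda=\lambda_y$. By Lemma 3.3(1) and (3), on this event no $G_{X_n}$ is singular to $\lambda$.

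*Step 3: the reachable region stabilizes.* Let $M(z)$ be the set on which a jointly Borel density of the $\lambda$-absolutely continuous part of $G_z$ is positive. Let $u(z)=\lambda(M(z))$. By Step 2, with positive $\mathbb P_y$-probability, $u(X_n)>0$ for all $n$.

Up to a $\lambda$-null set, the complement of $M(z)$ is $G_z$-null. Since $2G_z\ge\int\kappa(z,dz')\,G_{z'}$, the same set is $G_{z'}$-null for $\kappa(z,\cdot)$-almost every $z'$. Hence, almost surely, $M(X_{n+1})\subseteq M(X_n)$ up to $\lambda$-null sets, and $u(X_n)$ decreases to a limit $u_\infty$.

Let $v(z)=u(z)-\mathbb E_z[u_\infty]\in[0,1]$. By martingale convergence, $v(X_n)\to0$ almost surely. Colour $z$ by $0$ if $v(z)=0$, and by $\lfloor1/v(z)\rfloor$ otherwise. Only colour $0$ can recur, so by the pigeonhole property it almost surely does. There is therefore a state $z\in W$ with $v(z)=0<u(z)$.

From $z$, almost surely $u(X_n)=u(z)$ for all $n$, so $M(X_n)=M(z)$ up to $\lambda$-null sets. The measure $\lambda(\cdot\mid M(z))$ is then almost surely absolutely continuous w.r.t. every $G_{X_n}$. Hence $z$ is irreducible. ∎

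### 3.3 Smooth Flows

The tower of counters has no visible analogue of the integer $m(i,j)$: each step leaves a new trace in all sufficiently deep counters. We show that one smooth flow is enough to implement it.

**Theorem 3.5 (Failure for smooth flows).** *There is an SHS with two locations, four variables, trivial invariants, linear guards, affine deterministic resets and $C^\infty$ flows, and an absorbing set of its states, such that:*

1. *on this set,* (H) *holds and the system is universally decisive;*
2. *from some state of this set, almost no run enters a Harris class or a corridor.*

*Proof.* Identify $K$ with a homeomorphic compact subset of $[1,2]$. Assign to each cylinder of $\Theta$ of depth $m$ and probability $q$ a closed interval of length $(\frac12+2^{-m-1})q$. Do this starting from $[0,1]$, and placing the intervals of the children of a cylinder disjointly inside its own interval. The limit set is a compact $C\subseteq[0,1]$ of measure $1/2$. It carries a continuous map $\psi\colon C\to\Theta$ that sends normalized Lebesgue measure to the law of $\theta$.

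The set $\{(x,u,\Phi(x,\psi(u)))\mid x\in K,\ u\in C\}$ is compact. Like any closed set, it is the zero set of a non-negative $C^\infty$ function $g(x,u,t)$. As it lies in $\{1\le t\le2\}$, we may arrange that $g(x,u,0)=1$ for all $x,u$.

The variables are $x,u,t,z$, and the locations are as follows.

- In $\ell_0$, the variable $u$ grows at rate $1$ and the others are constant. One edge leads to $\ell_1$, with guard $u\le1$ and no reset.
- In $\ell_1$, a delay $\tau$ maps $(x,u,t,z)$ to
$$(x,\ u,\ t+\tau,\ z+g(x,u,t+\tau)-g(x,u,t)).$$
Two edges lead to $\ell_0$. The first has guard $z=0$ and resets the valuation to $(t,0,0,1)$. The second has guard $t=3$ and resets it to $(x,0,0,1)$.

Delays are uniform on $I(s)$. We restrict the system to the states $(\ell_0,x,0,0,1)$ and $(\ell_1,x,u,0,1)$ with $x\in K$ and $u\in[0,1]$.

From a state of the first kind, $I(s)=[0,1]$. From a state of the second kind, $I(s)=\{\Phi(x,\psi(u)),3\}$ if $u\in C$, and $I(s)=\{3\}$ otherwise. So this set of states is absorbing and (H) holds on it.

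Between two visits to $\ell_0$, the variable $x$ makes one step of the tower of counters with probability $1/4$, and is otherwise unchanged. The successive values of $x$ thus form a run of the tower with repetitions. By Theorem 2.10(1), applied to the colours of the states in $\ell_0$, the SHS has the pigeonhole property. It is therefore universally decisive and has no corridor.

Let $W_0$ be the set of states from which, almost surely, $x$ is $\preceq$-decreasing and changes infinitely often. It is absorbing, and it contains $(\ell_0,x,0,0,1)$ for every $x\in\Omega$. Suppose that a Harris class meets $W_0$. As in Theorem 2.10(3), its measure $\varphi$ is concentrated on states with a single value of $x$. This value then recurs along runs from $W_0$, which is impossible. ∎

## 4 Conclusion

**Summary.** On standard Borel spaces, universal decisiveness is the pigeonhole property, up to corridors. For tame systems, which include o-minimal and analytic SHSs satisfying (H), it can only come from hidden strong resets and corridors. In this sense, the cycle-reset condition of [4] captures the only recurrent mechanism available to these models. For $C^\infty$ flows, another mechanism exists.

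**Possible extensions and future work.** Our results are structural, and we claim no algorithm. Identifying classes of semialgebraic SHSs in which the sets $C$ of the hidden strong resets can be computed would extend the reach of the procedures of [4].

Our results also concern all measurable targets. Decisiveness w.r.t. all *definable* targets is strictly weaker: the update $x:=x+U$, with $U$ uniform in $[0,1]$, has it, but lacks the pigeonhole property and has no corridor. We leave its characterization open.
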